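\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{Sparse Equilibria Are Not Enough:\\
Double Oracle Methods and the Complexity of One-Sided Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extensive-Form Double Oracle (XDO) solves a two-player zero-sum game by growing a population of best responses and mixing them at every information state (infostate). Its iteration bound is linear in the number of infostates, which can be exponential in the depth of the game. Since one best response proposes an action at all infostates at once, one hopes for far fewer iterations when some equilibrium uses few actions at each. We show that this hope, which is correct under perfect information, fails once a single player receives a private signal. We construct games of depth $O(D)$ and size $2^{O(D\log^2 D)}$, with public moves and a \emph{pure} Nash equilibrium, on which \emph{every} population method needs $2^D-1$ rounds to reach constant exploitability. The method may solve restricted games exactly and request exact best responses at every infostate, under beliefs and reward bonuses of its choice. The same construction shows that approximating the value of a succinct game with one-sided information is $\EXP$-complete, even with public moves and a pure equilibrium. This strengthens a theorem of Feige and Kilian, whose games hide information from both players. Unless $\PSPACE=\EXP$, no method built from tree traversals or single-agent solvers converges on these games in polynomially many iterations.
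\end{abstract}

\section{Introduction}

Extensive-Form Double Oracle (XDO)~\cite{xdo} is a method for finding approximate Nash equilibria (NE) in two-player zero-sum games with many actions. It alternates between solving a restricted game and enlarging that game with best responses (BRs). McAleer et al.\ prove that the number of iterations is at most the number of infostates. In a game of depth $H$ with $A$ actions per move, that number can be of order $A^H$, while each iteration may cost a full run of reinforcement learning.

The case for XDO in large games therefore rests on two further observations of its authors. A single BR can add useful actions at many infostates simultaneously, and many games have equilibria that need only a few actions per infostate. They combine these observations on parallel copies of matching pennies with cloned actions, where the iteration count depends on neither the number of copies nor the number of clones. This suggests a general question.

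\begin{quote}
If a small population contains an equilibrium, can XDO, or any method like it, find an approximate equilibrium in $\mathrm{poly}(H,\log A)$ iterations?
\end{quote}

Negative answers are easy to obtain by giving the method poor oracles, for instance BRs that behave badly off the path of play. Such examples leave open that a better oracle or meta-solver would succeed. We instead allow exact oracles that optimize at every infostate, and unlimited computation between calls. With these oracles XDO solves every perfect-information game in $H+1$ iterations. We show that the answer becomes negative in the simplest model of asymmetric information: one player sees a signal at the start, and every later move is public. It is negative even when one pure strategy per player forms an exact equilibrium.

Our hard instances come from one construction, the \emph{audit game}. Player 1 defends a statement about the end of an exponentially long chain, and player 2 uses bisection to locate a broken link. If player 1 named each midpoint publicly, every candidate midpoint would have its own subgame, and backward induction would solve all these subgames at once. The private signal lets the game hold player 1 to a midpoint that is never named. The midpoint exists only in player 1's policy, and a solver has to discover the chain one link at a time.

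The paper makes three contributions.
\begin{itemize}
\item We prove an unconditional lower bound for all population methods. It is exponential in the depth, and equals $N^{\Omega(1/(\log\log N)^2)}$ for games with $N$ histories (Theorem~\ref{thm:lower}). It holds at constant exploitability and for every fixed tie-breaking order.
\item We prove that approximating the value of a succinct one-sided game is $\EXP$-complete (Theorem~\ref{thm:exp}). If the signal is shown to both players, the problem is in $\PSPACE$. This gives a barrier for methods that read the rules of the game instead of using oracles.
\item We give two elementary upper bounds that locate the difficulty. XDO needs at most $H+1$ iterations under perfect information, and $O(A^H/\epsilon)$ iterations in every game, however many infostates chance creates.
\end{itemize}

\section{Background}

\subsection{Extensive-Form Games}

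We study finite two-player zero-sum games with perfect recall, in which the players and chance move one at a time. A \textbf{history} is a sequence of moves, a \textbf{play} is a terminal history, and the \textbf{depth} is the largest number of moves in a play. An \textbf{infostate} $s$ is a set of histories that the player to move cannot distinguish, and $\mathcal A(s)$ is its set of actions. At the end of a play, player 2 pays player 1 a \textbf{payoff} in $[0,1]$. We say that player 1 wins if the payoff is $1$, and that player 2 wins if it is $0$.

A \textbf{policy} $\pi_i$ gives a distribution over actions at each infostate of player $i$. A \textbf{pure strategy} is a deterministic policy. We write $v(\pi)$ for the expected payoff of a profile $\pi=(\pi_1,\pi_2)$, and $v^*$ for the value of the game. The \textbf{exploitability} of $\pi$ is
\[
e(\pi)=\max_{\pi_1'}v(\pi_1',\pi_2)-\min_{\pi_2'}v(\pi_1,\pi_2').
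\]
Both $v(\pi)$ and $v^*$ lie between the two terms on the right, so
\begin{equation}\label{eq:gap}
e(\pi)\ge |v(\pi)-v^*|.
\end{equation}
A profile is an \textbf{$\epsilon$-NE} if neither player gains more than $\epsilon$ by deviating.

A game is \textbf{one-sided} if it starts with a chance move, the \textbf{signal}, that only player 1 observes, and both players observe all later moves. Later chance moves are independent of the signal. Player 1 thus has perfect information, and the signal enters the rules only through the payoff.

\subsection{Polynomials}

Let $\F$ be the field with a prime number $q$ of elements. A polynomial on $\F^m$ is \textbf{multilinear} if it has degree at most one in each variable. There are $q^{2^m}$ such polynomials, and each function $\{0,1\}^m\to\F$ extends to exactly one of them. By the Schwartz--Zippel lemma, two distinct multilinear polynomials agree on at most an $m/q$ fraction of $\F^m$.

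The \textbf{sum-check protocol} concerns a polynomial $P$ in $n$ variables, of degree at most $\Delta$ in each, and a proposed value $w_0$ for $\sum_{y\in\{0,1\}^n}P(y)$. For $i=1,\dots,n$, a prover announces a univariate polynomial $g_i$ of degree at most $\Delta$, chance draws $z_i\in\F$ uniformly, and we set $w_i=g_i(z_i)$. The transcript is \textbf{consistent} if $g_i(0)+g_i(1)=w_{i-1}$ for every $i$.

\begin{theorem}[Lund, Fortnow, Karloff and Nisan~\cite{lfkn}]\label{thm:sumcheck}
If $w_0$ is the correct sum, a deterministic prover can always produce a consistent transcript with $w_n=P(z)$. Otherwise, every prover produces such a transcript with probability at most $n\Delta/q$.
\end{theorem}

\section{Related Work}

The Double Oracle algorithm~\cite{do} and Policy Space Response Oracles (PSRO)~\cite{psro} mix population strategies at the root of the game. Zhang and Sandholm~\cite{zs} prove exponential lower bounds for the former, using adversarial tie-breaking in the case of game trees. Bounds on one algorithm do not constrain variants that select strategies differently, and such variants continue to appear~\cite{predictive,global}.

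Hazan and Koren~\cite{hk} prove a bound that does apply to all algorithms: with BRs and queries to single payoffs, solving an $n\times n$ matrix game takes time $\tilde\Omega(\sqrt n)$. Stronger oracles remove this obstacle. A logarithmic number of iterations suffices if one can read the payoff column of each BR~\cite{fs}, or perturb the payoffs before computing it~\cite{dh}. Our lower bound allows both. Its proof follows the usual pattern for parallel oracle bounds, in which each round exposes one more hidden object~\cite{nemirovski}.

\subsection{Extensive-Form Double Oracle (XDO)}

XDO~\cite{xdo} maintains a nonempty population of pure strategies for each player. Its \textbf{restricted game} allows an action at an infostate when some member of the population takes it there. An iteration solves the restricted game, computes a BR to this solution for each player, and adds the two BRs to the population. The algorithm stops when neither BR gains more than $\epsilon$.

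The sequence-form double oracle algorithm~\cite{sdo} is a close predecessor. Tang et al.~\cite{rmdo} analyze the total work of XDO and give a variant whose work is polynomial in the number of infostates. Schmid et al.~\cite{schmid} show that games with public actions can have equilibria with small support at each infostate. Our results concern the cost of finding such a support.

\subsection{Refereed Games}

Games of polynomial length with perfect information and efficiently computable rules characterize $\PSPACE$, with or without chance moves~\cite{cks,papadimitriou}. Feigenbaum, Koller and Shor~\cite{fks} study how this changes with the information and recall of the players. With perfect recall the value can be computed in exponential time~\cite{kms}. Feige and Kilian~\cite{fk} prove the matching hardness result, with a constant gap, for a referee who converses privately with \emph{each} player. If one private conversation ends before the other begins, the complexity falls back to $\PSPACE$~\cite{gw}. One-sided information is a classical special case~\cite{am} with dedicated algorithms~\cite{horak}. We know of no earlier proof that approximating the value is $\EXP$-hard in this case.

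The work of Feige and Kilian is the closest to ours. We take from it the plan of bisecting an arithmetized computation while keeping a secret evaluation of the last trusted configuration. The new step is to obtain that evaluation from a player who knows every secret in the game.

\section{Population Methods}\label{sec:methods}

A \textbf{population method of width $K$} is a randomized algorithm that knows the game tree, the infostates and the chance probabilities. It learns about payoffs through two oracles.

\paragraph{Payoff oracle.} The method lists at most $K$ actions at each infostate. They need not come from earlier BRs. The oracle returns the payoff of every play whose last player move is a listed action. This is enough to solve the corresponding restricted game exactly, from the root or from any other history.

\paragraph{Best-response oracle.} The method names a player $i$ and an opponent policy whose support has at most $K$ actions at each infostate. For each infostate of player $i$, it also supplies a \emph{belief}, which is an arbitrary distribution over the histories in that infostate, and an arbitrary real \emph{bonus} for each action. The oracle works backward through all infostates of player $i$. At each one it chooses the action that maximizes player $i$'s expected utility plus bonuses, given the belief, the opponent policy and the choices already made. Ties are broken by any order that does not depend on the payoffs. The oracle returns the resulting pure strategy and its expected payoff from every history.

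\medskip
With zero bonuses, and Bayesian beliefs wherever they are defined, the second oracle returns an exact BR. Other beliefs control its behavior off the path of play. Random bonuses give perturbed BRs, including samples from softmax distributions over actions.

In one \textbf{round}, the method makes up to $K$ oracle calls simultaneously. It may compute without limit between rounds, and at the end it may output any profile. An iteration of XDO takes two rounds, as long as its populations have at most $K$ members.

\subsection{Theoretical Considerations}

We begin with two upper bounds. Appendix~\ref{app:proofs} proves all of our results. The first bound is the familiar backward-induction argument, applied to XDO.

\begin{proposition}\label{prop:perfect}
Consider a perfect-information game with at most $H$ player moves per play. Suppose that XDO computes both its restricted solutions and its BRs by backward induction at every history. Then it stops within $H+1$ iterations, for any number of actions and any $\epsilon\ge0$.
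\end{proposition}

The second bound needs no assumption on the information structure or on behavior off the path of play. It weights infostates by how likely they can be, as in the notion of coverability in reinforcement learning~\cite{xie}.

\begin{proposition}\label{prop:chance}
Consider any game with at most $H$ player moves per play and at most $A\ge2$ actions per infostate. Suppose that XDO finds an $(\epsilon/2)$-NE of each restricted game and stops when neither BR gains more than $\epsilon>0$. Then it stops within $1+4A^H/\epsilon$ iterations.
\end{proposition}

Neither many actions under perfect information nor many chance outcomes are therefore an obstacle by themselves. Our first main theorem shows that private information is an obstacle, for every method.

\begin{theorem}\label{thm:lower}
For each $D\ge2$ there is a family of one-sided games on a common tree, of depth $4D+4$ and with $2^{O(D\log^2D)}$ histories, with the following properties.
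\begin{enumerate}
\item Every game in the family has an exact NE in pure strategies.
\item For every population method of width $2^D$ that uses fewer than $2^D-1$ rounds, there is a game in the family on which its output has exploitability at least $3/10$ with probability at least $0.49$.
\end{enumerate}
\end{theorem}

\paragraph{Population size and iteration count.} On these games XDO could stop immediately if it were given the right pure strategy for each player. The depth and the logarithm of the number of actions are both polynomial in $D$. Hence no population method has an iteration bound polynomial in the depth, the logarithm of the number of actions, the equilibrium support size at an infostate, and $1/\epsilon$.

\paragraph{Dependence on the size of the game.} For a tree with $N$ histories, the bound is $N^{\Omega(1/(\log\log N)^2)}$ rounds. Some large action set is necessary for a result of this kind, because a method of width $A$ can list every action. In our games only the last move has more than $2^{O(\log^2D)}$ actions.

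\section{The Audit Game}\label{sec:audit}

Fix positive integers $D$ and $m$ and a prime $q>1000Dm$. The game concerns a chain of multilinear polynomials $f_0,\dots,f_{2^D-1}$ on $\F^m$ and a bit $\beta$. A \textbf{claim at time $t<2^D$} is a pair $(x,w)\in\F^m\times\F$. It is true if $f_t(x)=w$. There is also one claim at time $2^D$, the \textbf{main claim}, which is true if $\beta=1$.

\paragraph{Signal.} Player 1 privately observes the following independent and uniformly distributed objects: points $x_0,\dots,x_D\in\F^m$, directions $d_1,\dots,d_D\in\F^m$, univariate polynomials $p_1,\dots,p_D$ of degree at most $m$, and a scalar $\lambda\in\F\setminus\{1,2,3\}$. The $p_j$ serve as one-time pads. The scalar is used only in Section~\ref{sec:succinct}.

\paragraph{Settlement.} Player 1 may end the game with payoff $1/10$. If player 1 does not, player 2 may end it with payoff $9/10$.

\paragraph{Bisection.} Start with $\ell=0$ and $r=2^D$. For $j=1,\dots,D$, set $t=(\ell+r)/2$ and make four public moves.
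\begin{enumerate}
\item Player 1 announces a univariate polynomial $a_j$ of degree at most $m$. Write $\varphi_j=a_j-p_j$. The \textbf{sealed claim} of this stage is $(x_j,\varphi_j(0))$, at time $t$.
\item Chance draws $\rho_j$ uniformly from $\F\setminus\{0\}$.
\item Player 1 reports a claim at time $t$. The required report is $(x_j+\rho_jd_j,\ \varphi_j(\rho_j))$.
\item Player 2 either \emph{accepts}, which sets $\ell=t$, or \emph{disputes} the reported claim, which sets $r=t$.
\end{enumerate}
A report that differs from the required one is a \textbf{misreport}. Play continues after a misreport, but player 2 wins at the end regardless of all other moves.

After the bisection we have $r=\ell+1$, and we say that play has reached \textbf{link $\ell$}. The \textbf{disputed claim} is the last claim that player 2 disputed, or the main claim if there is none. It is a public claim at time $\ell+1$. The \textbf{anchor} $(x^*,w^*)$ is the sealed claim of the last accepted stage, or $(x_0,f_0(x_0))$ if there is none. It is a claim at time $\ell$. An \textbf{endgame}, specified below, now decides who wins.

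\paragraph{Honest play.} Player 1 is \emph{honest} if they never settle, never misreport, and always choose $a_j$ so that $\varphi_j(\rho)=f_t(x_j+\rho d_j)$ for all $\rho$. Player 2 is \emph{honest} if they never settle and dispute exactly the reported claims that are false.

\begin{proposition}\label{prop:audit}
The following hold at the end of the bisection.
\begin{enumerate}
\item[(a)] If player 1 is honest, the anchor is true and $(x^*,\lambda)$ is uniformly distributed given the public history. If also $\beta=1$, the disputed claim is true.
\item[(b)] If player 2 is honest and $\beta=0$, the disputed claim is false. Moreover, for every signal and every policy of player 1, the probability that the anchor is false and no misreport has occurred is at most $1/1000$.
\end{enumerate}
\end{proposition}

Part (b) holds although player 1 knows the whole signal. A false sealed claim forces $\varphi_j$ to be wrong almost everywhere, and the audited point is drawn only after $\varphi_j$ has been fixed. Part (a) says that the audit tells player 2 nothing about the sealed point.

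We call an endgame \textbf{sound} if it has two properties.
\begin{itemize}
\item[(E1)] Player 2 has a pure strategy for the endgame that wins whenever the anchor is true and the disputed claim is false.
\item[(E2)] If $\beta=1$ and player 1 is honest, then from every public history at the start of the endgame that can arise, player 2 wins with probability at most $1/10$.
\end{itemize}

\begin{proposition}\label{prop:value}
An audit game with a sound endgame has a pure NE. Its value is $9/10$ if $\beta=1$ and $1/10$ if $\beta=0$.
\end{proposition}

\paragraph{The guessing endgame.} Theorem~\ref{thm:lower} uses an endgame with a single move. Player 2 names a multilinear polynomial $g$ on $\F^m$ and wins if $g(x^*)=w^*$, with one exception: player 2 loses if $g=f_\ell$ and the disputed claim is true.

Without the exception, the payoffs at a link $\ell\ge1$ would not depend on the chain or on $\beta$. A solver therefore learns nothing there until it tries the single action $f_\ell$, and what it then learns concerns only $f_\ell$ and the next element of the chain. The exception makes that action worse for player 2, so the BR oracle gives no help in finding it.

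\section{Succinct Games}\label{sec:succinct}

Theorem~\ref{thm:lower} hides the payoffs. We now give the solver a complete description of them. A \textbf{succinct one-sided game} consists of a list of moves, starting with the signal, and a Boolean circuit. The list says who makes each move and, in binary, how many choices it has. Chance moves are uniform. The circuit computes the payoff of a play. The depth and the logarithm of the size of the tree are polynomial in the length of this description.

\begin{theorem}\label{thm:exp}
It is $\EXP$-complete to decide whether a succinct one-sided game has value at least $9/10$ or at most $1/10$. This remains true under the promise that the game has a pure NE.
\end{theorem}

If both players see the signal, depth-first backward induction computes the value in polynomial space. Hiding the signal from one player raises the complexity to that of arbitrary perfect-recall games. By the time hierarchy theorem, the resulting problem has no polynomial-time algorithm.

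In the proof, $f_t$ encodes the configuration of a Turing machine after $t$ steps. The endgame lets player 2 refute the disputed claim by a sum-check about one step of the machine. The anchor stops player 2 from lying about the preceding configuration.

\paragraph{Traversal methods.} A \textbf{traversal method} builds one table per iteration. A table may be exponentially large, but its indices and entries have length polynomial in the description of the game. A fixed polynomial-space machine computes each entry from the game, the iteration number, the index, a random seed of polynomial length, and queries to earlier tables. The last table lists the action probabilities of the output profile.

Expected payoffs, counterfactual values and exact BRs can all be computed by depth-first traversal in polynomial space. The definition therefore covers counterfactual regret minimization (CFR)~\cite{cfr}, fictitious play and exact policy gradient updates, with polynomially many bits of precision. It covers PSRO with any polynomial-space meta-solver. It also covers exact solution of auxiliary single-agent problems with polynomial horizon and perfect recall, defined by circuits that may query earlier tables. For XDO with CFR as its inner solver, each inner pass counts as an iteration.

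\begin{corollary}\label{cor:traversal}
Unless $\PSPACE=\EXP$, no traversal method reaches exploitability at most $3/10$ with probability at least $2/3$, in polynomially many iterations, on all succinct one-sided games that have a pure NE.
\end{corollary}

The two barriers apply to different resources. Theorem~\ref{thm:lower} is unconditional and charges nothing for solving restricted games. Corollary~\ref{cor:traversal} is conditional and allows every iteration to inspect every payoff.

\section{Conclusion}

Mixing at every infostate lets a small population represent the equilibria of some very large games. Under perfect information, XDO with sufficiently good oracles also finds such a population quickly. With one privately informed player, finding it can take exponentially many rounds, for every population method and even when neither player needs to randomize.

Our games are designed to be hard, and they do not contradict the good performance of XDO on benchmarks. They show that an explanation of that performance must use more than sparse equilibria and public actions. We leave open whether the bound of Theorem~\ref{thm:lower} can be raised to $N^{\Omega(1)}$ at constant exploitability.

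\appendix
\section{Proofs}\label{app:proofs}

\subsection{Upper bounds for XDO}

\begin{proof}[Proof of Proposition~\ref{prop:perfect}]
The \emph{height} of a history is the largest number of player moves that remain to be made from it. Call an action optimal if it preserves the minimax value. We show by induction that, after $j$ iterations, the population contains an optimal action at every player history of height at most $j$. There are no such histories for $j=0$.

Assume the statement for $j$. At all histories of height at most $j$, backward induction in the restricted game then computes the true values and selects optimal actions. A BR to this solution also obtains exactly the true value from each of these histories. At a player history of height $j+1$, every child has height at most $j$. The BR therefore selects an optimal action there, and this action joins the population.

After $H$ iterations the restricted solution is optimal everywhere, so no BR in iteration $H+1$ has a positive gain.
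\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chance}]
Let $c(h)$ be the product of the chance probabilities along a history $h$. Give each pair $(s,a)$ with $a\in\mathcal A(s)$ the weight $\sum_{h\in s}c(h)$. Under any profile, the probability of taking $a$ at $s$ is at most this weight.

Consider the player histories preceded by exactly $j$ player moves. A play visits at most one of them, and uniformly random play visits such a history $h$ with probability at least $A^{-j}c(h)$. Their values $c(h)$ thus sum to at most $A^j$. The total weight of all pairs is at most $\sum_{j<H}A^{j+1}\le2A^H$.

In an iteration that does not stop, some BR $\pi_i'$ gains more than $\epsilon$ against the restricted solution. Form $\pi_i''$ by replacing each action of $\pi_i'$ that the restricted game forbids with one that it allows. Then $\pi_i''$ gains at most $\epsilon/2$. The two strategies generate the same play until $\pi_i'$ takes a forbidden action. Payoffs lie in $[0,1]$, so this happens with probability greater than $\epsilon/2$. The pairs added in this iteration therefore have total weight greater than $\epsilon/2$. No pair is added twice, so there are at most $4A^H/\epsilon$ such iterations.
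\end{proof}

\subsection{The audit game}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
(a) All sealed and reported claims of an honest player 1 are true. This gives both statements about truth. For uniformity, fix $x_0,\dots,x_D$ and $\lambda$, and consider stage $j$ given the earlier public history. Since $p_j$ is uniform, $a_j$ is uniform and independent of $d_j$. Since $\rho_j\ne0$, the point $x_j+\rho_jd_j$ is uniform given $a_j$ and $\rho_j$. The reported value is $f_t$ at that point, and player 2's reply depends only on public moves. The law of the public history therefore does not depend on $(x_0,\dots,x_D,\lambda)$. The public history determines which $x_j$ is $x^*$, so $(x^*,\lambda)$ is uniform given that history.

(b) The main claim is false and player 2 disputes only false claims, so the disputed claim is false. Fix the signal. Call stage $j$ \emph{bad} if the polynomials $\varphi_j(\rho)$ and $f_t(x_j+\rho d_j)$ are different but agree at $\rho_j$. Both have degree at most $m$, and both are fixed before $\rho_j$ is drawn. Some stage is therefore bad with probability at most $Dm/(q-1)\le1/1000$.

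Suppose that the anchor is false and there is no misreport. The anchor then comes from an accepted stage. In that stage the two polynomials differ at $0$ because the anchor is false, and they agree at $\rho_j$ because player 2 accepted. That stage is bad.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Suppose that $\beta=1$. By (E2), the honest pure strategy of player 1 guarantees an expected payoff of at least $9/10$. Any pure strategy of player 2 that settles guarantees at most $9/10$. These two strategies form a NE.

Suppose that $\beta=0$. Any pure strategy of player 1 that always settles guarantees $1/10$. Let player 2 play honestly and then follow the strategy in (E1). By Proposition~\ref{prop:audit}(b), for every signal, a player 1 who does not settle wins with probability at most $1/1000$. This pure strategy of player 2 therefore guarantees at most $1/10$, and again the two strategies form a NE.
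\end{proof}

\subsection{The lower bound for population methods}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be the least positive integer with $2^m\ge(2m+5)D$, and let $q$ be a prime in $(1000Dm,\,2000Dm]$. Then $m=O(\log D)$ and $2^m=O(mD)$. The family consists of the audit games with the guessing endgame, for all choices of $f_0,\dots,f_{2^D-1}$ and $\beta$. These choices affect only the payoffs.

\emph{Size.} A longest play has the signal, two settlement moves, $4D$ bisection moves and one guess. Call an infostate \emph{final} if player 2 guesses there. One stage of the bisection has at most $q^{m+1}\cdot q\cdot q^{m+1}\cdot2\le q^{2m+4}$ public outcomes. The number $M$ of final infostates therefore satisfies
\begin{equation}\label{eq:count}
M\le q^{(2m+4)D},\qquad\text{and so}\qquad M/q^{2^m}\le q^{-D}.
\end{equation}
There are $q^{O(mD)}$ signals and $q^{2^m}=q^{O(mD)}$ guesses. The tree has $q^{O(mD)}=2^{O(D\log^2D)}$ histories.

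\emph{Soundness.} For (E1), player 2 names $f_\ell$. For (E2), Proposition~\ref{prop:audit}(a) shows that the anchor and the disputed claim are true. The guess $f_\ell$ then loses by the exception. Any other guess agrees with $f_\ell$ at the uniform point $x^*$ with probability at most $m/q<1/10$. Proposition~\ref{prop:value} now gives the first part of the theorem.

\emph{A simulated run.} Draw the $f_t$ and $\beta$ independently and uniformly, and call the resulting game $G$. Fix the coins of the method. We may assume that it uses exactly $T=2^D-2$ rounds.

For $1\le t\le T+1$, let $G_t$ be $G$ with the exception removed at every link $\ell\ge t$. The payoffs of $G_t$ at these links do not depend on the chain or on $\beta$. At a link $\ell<t$ they depend only on $f_\ell$ and $f_{\ell+1}$. Hence $G_t$ is determined by $f_0,\dots,f_t$.

In the \emph{simulated run}, the calls of round $t$ are answered using $G_t$. By induction, these calls are determined by $f_0,\dots,f_{t-1}$, and the output $\pi$ is determined by $f_0,\dots,f_T$.

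\emph{Comparison with the real run.} Let $s$ be a final infostate at a link $\ell\ge t$. Say that a call in round $t$ of the simulated run \emph{touches} an action $g$ at $s$ in the following cases:
\begin{itemize}
\item it is a payoff call that lists $g$ at $s$;
\item it is a BR call for player 1, and the submitted policy of player 2 gives $g$ positive probability at $s$;
\item it is a BR call for player 2, and the oracle for $G_t$ selects $g$ at $s$.
\end{itemize}
In the third case, the selection depends only on the submitted belief and bonuses at $s$. In all cases the touched actions are thus determined by $f_0,\dots,f_{t-1}$, and are independent of $f_\ell$. There are fewer than $2^D$ rounds, at most $2^D$ calls per round, and at most $2^D$ touched actions per call and infostate. Let $E$ be the event that, for some $t$, a call in round $t$ touches $f_\ell$ at a final infostate of a link $\ell\ge t$. By \eqref{eq:count},
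\[
\Pr[E]\le 8^DM/q^{2^m}\le(8/q)^D.
\]

Outside $E$, every simulated answer is the correct answer for $G$. To see this, note that $G$ and $G_t$ differ only on plays that end with the guess $f_\ell$ at a link $\ell\ge t$. Payoff calls and BR calls for player 1 do not involve these plays. Now consider a BR call for player 2 at a final infostate of such a link. Passing from $G_t$ to $G$ can only make $f_\ell$ worse for player 2, and it changes no other action. The action selected in $G_t$ is not $f_\ell$, so it is still the first maximizer in $G$, and it has the same payoffs. The rest of the backward computation is then identical in the two games. By induction on the rounds, the real and simulated runs coincide outside $E$.

\emph{The output.} Let $U$ be the expected payoff of the simulated output $\pi$ in $G_{T+1}$. This number is independent of $\beta$. By Proposition~\ref{prop:value}, the value $v^*$ of $G$ is $1/10$ or $9/10$ according to $\beta$. Hence $|U-v^*|\ge4/10$ with probability at least $1/2$.

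The games $G$ and $G_{T+1}$ differ only when player 2 guesses $f_{T+1}$ at the last link. The expected payoff $v(\pi)$ in $G$ therefore satisfies
\[
|v(\pi)-U|\le\sum_{s\text{ final}}\pi_2(f_{T+1}\mid s).
\]
Since $f_{T+1}$ is independent of $\pi$, the right side has expectation $M/q^{2^m}\le q^{-D}$. It exceeds $1/10$ with probability at most $10q^{-D}$. By \eqref{eq:gap}, the real run outputs a profile of exploitability at least $3/10$ with probability at least
\[
\tfrac12-(8/q)^D-10q^{-D}>0.49.
\]
This holds for every setting of the coins. Averaging over the coins and then fixing the game proves the second part.
\end{proof}

\subsection{Succinct games}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The tree has exponential size, and the value of a perfect-recall zero-sum game is computable in time polynomial in the size of its tree~\cite{kms}. The problem is therefore in $\EXP$. For hardness, fix a language in $\EXP$ and an input of length $n$.

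\emph{The chain.} Take a deterministic one-tape machine for the language. We may assume that it halts within $2^D$ steps, where $n\le D\le\mathrm{poly}(n)$, with its head on a blank cell $0$, and that it stays in its halting configuration. Put $m=D+2$, and index the cells of a cyclic tape by $\{0,1\}^m$, read as integers modulo $2^m$. The configuration after $t$ steps is a function $c_t:\{0,1\}^m\to\Sigma$. Here $\Sigma$ is a fixed alphabet that records the tape symbol and, at the head, the state. There is a fixed local rule $\psi$ with
\[
c_{t+1}(y)=\psi\bigl(c_t(y-1),c_t(y),c_t(y+1)\bigr).
\]
The input is accepted exactly when $c_{2^D}(0)$ is a designated symbol $\mathsf{acc}$.

Set $\Delta=|\Sigma|+2$. Find a prime $q$ in $(1000Dm\Delta,\,2000Dm\Delta]$ by trial division. Identify $\Sigma$ with a subset of $\F$ in which the blank symbol is $0$, and extend $\psi$ to a polynomial of degree less than $|\Sigma|$ in each argument. For $0\le t\le2^D$, let $f_t$ be the multilinear extension of $c_t$. The main claim is $(0,\mathsf{acc})$, read as a claim about $f_{2^D}$. Thus $\beta=1$ exactly when the input is accepted.

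\emph{One step as a sum.} Write the least significant bit first, and define
\begin{align*}
\mathrm{eq}(y,y')&=\prod_i\bigl(y_iy_i'+(1-y_i)(1-y_i')\bigr),\\
\mathrm{next}(y,y')&=\prod_{i=1}^m y_i(1-y_i')
+\sum_{j=1}^m(1-y_j)\,y_j'\;\mathrm{eq}(y_{>j},y'_{>j})\prod_{i<j}y_i(1-y_i').
\end{align*}
Both polynomials are multilinear and can be evaluated in polynomial time. On Boolean inputs they indicate $y'=y$ and $y'=y+1 \pmod{2^m}$, respectively. For $y=(y^1,y^2,y^3)\in\F^{3m}$, put
\begin{align*}
W(x,y)&=\mathrm{eq}(x,y^2)\,\mathrm{next}(y^1,y^2)\,\mathrm{next}(y^2,y^3),\\
P_{t,x}(y)&=W(x,y)\,\psi\bigl(f_t(y^1),f_t(y^2),f_t(y^3)\bigr).
\end{align*}
Then $P_{t,x}$ has degree at most $\Delta$ in each variable, and
\begin{equation}\label{eq:step}
f_{t+1}(x)=\sum_{y\in\{0,1\}^{3m}}P_{t,x}(y)\qquad\text{for all }x\in\F^m.
\end{equation}
Indeed, both sides are multilinear in $x$, and they agree on Boolean $x$.

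\emph{The endgame.} Suppose that play reaches link $\ell$ with disputed claim $(x,w)$ and anchor $(x^*,w^*)$.
\begin{enumerate}
\item Player 2 names $w_0\in\F$ and acts as the prover in the sum-check protocol for $P_{\ell,x}$. This produces public points $z=(z^1,z^2,z^3)$ and a last value $w_{3m}$.
\item Player 1 reports a curve $\gamma:\F\to\F^m$ whose coordinates have degree at most $3$. The required report is the unique such curve with
\[
\gamma(1)=z^1,\quad\gamma(2)=z^2,\quad\gamma(3)=z^3,\quad\gamma(\lambda)=x^*.
\]
\item Player 2 names a univariate polynomial $g$ of degree at most $3m$.
\end{enumerate}
If there has been no misreport, player 2 wins exactly when $w_0\ne w$, the sum-check transcript is consistent, and
\begin{equation}\label{eq:tests}
w_{3m}=W(x,z)\,\psi\bigl(g(1),g(2),g(3)\bigr),\qquad g(\lambda)=w^*.
\end{equation}

The game is one-sided and has polynomially many moves, each described by polynomially many bits. A settlement is implemented by ignoring all later moves. The only element of the chain that the payoff rule evaluates is $f_0$, in the initial anchor. We have $f_0(x_0)=\sum_y c_0(y)\,\mathrm{eq}(x_0,y)$, and only $O(n)$ terms are nonzero. A circuit for the payoff can therefore be built in polynomial time.

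\emph{Property (E1).} Player 2 names $w_0=f_{\ell+1}(x)$, follows the deterministic prover of Theorem~\ref{thm:sumcheck}, and names $g=f_\ell\circ\gamma$. This strategy uses only public moves, and $g$ has degree at most $3m$. If player 1 misreports, player 2 wins. Otherwise, $w_0\ne w$ because the disputed claim is false. By \eqref{eq:step}, the transcript is consistent and the first test in \eqref{eq:tests} holds. The second test holds because $g(\lambda)=f_\ell(x^*)$ and the anchor is true.

\emph{Property (E2).} By Proposition~\ref{prop:audit}(a), the anchor and the disputed claim are true, and $(x^*,\lambda)$ is uniform given the public history. It remains uniform after the sum-check, in which player 1 does not move. For each fixed $\lambda$, the map $x^*\mapsto\gamma$ is a bijection from $\F^m$ onto the curves of degree at most $3$ with $\gamma(i)=z^i$ for $i=1,2,3$. This set of curves does not depend on $\lambda$. So $\lambda$ is still uniform on $\F\setminus\{1,2,3\}$ given everything that player 2 sees before naming $g$.

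To win, player 2 must name $w_0\ne w=f_{\ell+1}(x)$, which by \eqref{eq:step} is an incorrect sum. If player 2 wins with $g=f_\ell\circ\gamma$, then the transcript is consistent and $w_{3m}=P_{\ell,x}(z)$. By Theorem~\ref{thm:sumcheck}, this has probability at most $3m\Delta/q$. If player 2 wins with $g\ne f_\ell\circ\gamma$, then two distinct polynomials of degree at most $3m$ agree at $\lambda$. This has probability at most $3m/(q-3)$. The two bounds sum to less than $1/10$.

The endgame is sound. By Proposition~\ref{prop:value}, the game has a pure NE, and its value is $9/10$ if the input is accepted and $1/10$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:traversal}]
Suppose that such a method exists, and run it on a game from the proof of Theorem~\ref{thm:exp}. For a fixed seed, compute any table entry recursively, recomputing entries of earlier tables whenever they are queried. The recursion has polynomial depth and uses polynomial space at each level. Every action probability of the output $\pi$ is thus computable in polynomial space.

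Summing over all plays gives $v(\pi)$ to within $1/100$, again in polynomial space. If $e(\pi)\le3/10$, then \eqref{eq:gap} gives $v(\pi)\ge6/10$ for an accepted input and $v(\pi)\le4/10$ for a rejected one. Enumerating all seeds and taking the majority answer decides the language in polynomial space. Hence $\EXP\subseteq\PSPACE$.
\end{proof}

\end{document}
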